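\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\slack}{slack}

\title{Tight Bounds for Deterministic Linear Programming\\ in Fixed Dimension on the CRCW PRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the deterministic time complexity of linear programming in fixed dimension on the CRCW PRAM with real arithmetic and sign tests. For $n$ constraints, $d$ variables and $n$ processors, the best known upper bound has been $O((\log\log n)^d)$ since the 1990s, and the known lower bound was the $\Omega(\log\log n)$ bound for finding a maximum. We show that the answer is
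\[
 \Theta\left(\frac{(\log\log n)^2}{\log\log\log n}\right)
\]
for every fixed $d\ge2$. The upper bound is achieved with linear work by a variant of Clarkson's algorithm, and it extends to other LP-type problems such as the smallest enclosing ball. The lower bound already holds in the plane. More generally, we obtain matching bounds for every number of processors.
\end{abstract}

\section{Introduction}

\subsection{LP-type problems}

An \emph{LP-type problem}~\cite{SW92} consists of a finite set $H$ of constraints and a function $f$ from the subsets of $H$ to a totally ordered set. We say that $h\in H$ \emph{violates} $G\subseteq H$ if $f(G)<f(G\cup\{h\})$. Two axioms must hold whenever $F\subseteq G\subseteq H$:
\begin{itemize}
\item \textbf{Monotonicity:} $f(F)\le f(G)$.
\item \textbf{Locality:} If $f(F)=f(G)$, then every constraint violating $G$ also violates $F$.
\end{itemize}
An \emph{optimal basis} of $G$ is an inclusion-minimal $B\subseteq G$ with $f(B)=f(G)$. The largest size of such a set, over all $G$, is the \emph{combinatorial dimension} $d$. Solving the problem means finding an optimal basis of $H$. Adding constraints one at a time and applying locality shows, for all $F,G\subseteq H$, that
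\begin{equation}\label{eq:local}
 \text{if no element of $F$ violates $G$, then } f(G\cup F)=f(G).
\end{equation}

We call the problem \emph{linearizable} in $\R^D$ if each constraint $h$ comes with a vector $v_h\in\R^D$, and for each set $G$ of at most $d$ constraints one can compute in constant time a vector $x_G\in\R^D$ such that $h$ violates $G$ exactly if $\ip{v_h}{x_G}>0$. Throughout, $d\ge1$ and $D\ge2$ are constants, and hidden factors may depend on them.

\subsubsection*{Linear optimization}

Let $f(G)$ be the lexicographic minimum of $(\ip{c}{x},x)$ subject to the inequalities in $G$ and a sufficiently large bounding box, or $\infty$ if these are infeasible. The combinatorial dimension exceeds the number of variables by at most one. For an inequality $\ip{a}{x}\le b$ take $v_h=(a,-b)$. Take $x_G=(x,1)$ for the optimum $x$ of $G$, and $x_G=0$ if $G$ is infeasible. As usual, the size of the box is kept symbolic. Our algorithm only takes signs of polynomials of bounded degree in this symbol, so this costs a constant factor.

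\subsubsection*{Smallest enclosing ball}

Here the constraints are points and $f(G)$ is the least radius of a ball containing $G$. If that ball has center $z$ and radius $r$, then $v_h=(\|h\|^2,h,1)$ and $x_G=(1,-2z,\|z\|^2-r^2)$ give a linearization. For $G=\emptyset$ take $f(G)=-\infty$ and $x_G=(0,0,1)$.

\bigskip

A linear program in one variable amounts to finding a maximum. With $n$ processors and concurrent writes, this takes $O(\log\log n)$ time deterministically~\cite{SV81}, which is optimal for comparison algorithms~\cite{Val75}. Ajtai and Megiddo~\cite{AM96} extended the doubly logarithmic bound to any fixed dimension, but their algorithm and its successors pay another factor of $\log\log n$ for each additional variable. It has been open which of these factors are necessary. We show that the second variable costs almost a full factor of $\log\log n$, and that all further variables cost only a constant factor.

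\subsection{Machine Model}

We consider $p$ synchronous processors with a shared memory that allows concurrent reads and writes. A cell or register holds an integer or a real number, and the coefficients of the input are real. Real numbers can be added, subtracted, multiplied, divided and tested for their sign. Addresses are integers. An integer may be used as a real number, but there is no instruction that rounds a real number to an integer. We call this machine the \emph{algebraic CRCW PRAM}. The \emph{work} of an algorithm is its total number of operations, and all logarithms are binary.

Our algorithm uses the \textsc{Common} rule, under which simultaneous writers to a cell must write the same value. It needs only the usual word operations on integers of logarithmic length, including shifts and the integer logarithm.

The lower bound holds for the stronger \textsc{Priority} rule, under which the writer with the smallest index succeeds. It also permits unbounded memory, arbitrary operations on integers, arbitrary real constants, and a different program for each $n$.

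\subsection{Related Work}

Megiddo~\cite{Meg84} showed that linear programs of fixed dimension can be solved sequentially in linear time. Clarkson~\cite{Cla95} gave randomized algorithms that repeatedly solve a small sample and give more weight to the constraints violating its optimum. Chazelle and Matou\v{s}ek~\cite{CM96} and Chan~\cite{Cha18} derandomized this approach by means of $\eps$-nets.

With randomization the parallel problem is settled: Alon and Megiddo~\cite{AM94} achieve constant time with a linear number of CRCW processors. The deterministic algorithm of Ajtai and Megiddo~\cite{AM96} takes $O((\log\log n)^d)$ arithmetic steps for $d$ variables, not counting processor allocation. Goodrich and Ramos~\cite{GR97} obtained $O((\log\log n)^d)$ time with linear work; see also Dyer~\cite{Dye95} and Dyer and Sen~\cite{DS00}. To our knowledge this is the best previous bound, and no lower bound beyond that for the maximum was known.

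Our starting point is the work of Hinnenthal, Scheideler and Struijs~\cite{HSS19} on randomized gossip algorithms for LP-type problems. They represent weights by physical copies and keep the total number of copies bounded. They measure progress by averaging over an optimal basis: during $T$ unsuccessful rounds, some basis element is a violator for a total of $T/d$ rounds. This analysis needs no recursion on the dimension, and we use it in the same form. Variants of Clarkson's algorithm that increase weights by large factors appear in~\cite{AM94,AKZ19}.

Our subroutines adapt known tools. We use the approximate prefix sums of Goldberg and Zwick~\cite{GZ95}, merge-and-reduce~\cite{Mat95} with bounded independence~\cite{GR97}, and partition trees in the style of Haussler and Welzl~\cite{HW87}. That partitions speed up the construction of nets is known from the sequential setting~\cite{Mat92}. Thinning out a sequence of candidate solutions by duality is familiar from sample compression~\cite{MY16}.

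For lower bounds, Valiant's adversary~\cite{Val75} maintains a large set of candidates that have never been compared. Chaudhuri~\cite{Cha96} proved $\Omega(\log\log n)$ bounds for approximate counting and related problems by fixing a few inputs so that each processor and cell depends on few of the others; see also~\cite{CR96}. We build on both ideas. Infinitesimals have been used in algebraic lower bounds before, for example in~\cite{GKMS96}.

\subsection{Our Results}

For $n$ constraints and $p$ processors, let
\[
 \lambda=\log\left(4+\frac{\log n}{\log(2+p/n)}\right).
\]
Thus $\lambda=\Theta(\log\log n)$ for $p\le n$, and $\lambda=\Theta(1)$ for $p\ge n^{1+\Omega(1)}$. Section~\ref{sec:upper} establishes the upper bound.

\begin{theorem}\label{th:upper}
The Layered Clarkson Algorithm deterministically solves every linearizable LP-type problem of fixed dimension in time $O(n/p+\lambda^2/\log\lambda)$ on an algebraic \textsc{Common} CRCW PRAM with $p$ processors.
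\end{theorem}

The algorithm copies violated constraints through $O(\lambda/\log\lambda)$ layers of rapidly decreasing size. Each element of an optimal basis can climb through the layers only once. The dimension therefore enters the number of iterations as a factor and not as an exponent. One iteration takes $O(\lambda)$ time.

Section~\ref{sec:lower} shows that this product is unavoidable.

\begin{theorem}\label{th:lower}
Every deterministic algebraic \textsc{Priority} CRCW PRAM with $p$ processors needs time $\Omega(n/p+\lambda^2/\log\lambda)$ to solve linear programs with $n$ constraints in two variables. This holds whether the required output is the optimal value, an optimal point, or the indices of an optimal basis.
\end{theorem}

The adversary works in phases of $\Theta(\lambda)$ steps. If there are $a$ processors per surviving constraint before a phase, then there are at most $a^{O(\lambda)}$ afterwards. Hence the adversary survives $\Omega(\lambda/\log\lambda)$ phases.

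\begin{corollary}
For every fixed number $d\ge2$ of variables, the deterministic time complexity of linear programming on the algebraic CRCW PRAM is $\Theta(n/p+\lambda^2/\log\lambda)$. In particular, time $O((\log\log n)^2/\log\log\log n)$ is achievable with $O(n)$ work. For any fixed $0<\eta<1$, even $n\cdot2^{(\log n)^{1-\eta}}$ processors cannot improve this time by more than a constant factor.
\end{corollary}

\section{Layered Clarkson Algorithm}\label{sec:upper}

We identify a constraint $h$ with $v_h$, and we say that two vectors \emph{violate} each other if their inner product is positive. Arrays may contain empty entries, which count as zero vectors. A \emph{$\delta$-net} of an array $V$ of length $m$ is a collection $N$ of its entries with the following property: every $x\in\R^D$ that is violated by no entry of $N$ is violated by at most $\delta m$ entries of $V$.

We need two subroutines, whose proofs are given in Sections~\ref{sec:basic} and~\ref{sec:fine}. In both, $m$ and $r\ge2$ are powers of two, the input is an array of length $m$, and $j\ge2$ satisfies $m\le r^j$.

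\begin{lemma}\label{lem:basic}
There are integer constants $K,c_0\ge1$ such that the following tasks take $O(\log j)$ time and $O(mr^{c_0})$ work:
\begin{enumerate}
\item[(a)] If $e$ entries are marked, give them distinct nonnegative integers smaller than $Ke$.
\item[(b)] Compute a $(1/r)$-net with at most $r^{c_0}$ entries.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:fine}
There is a constant $c\ge c_0$ such that, for all integers $k\ge1$ with $r\ge2^{k+1}$, an $r^{-(k+1)}$-net with at most $r^{ck}$ entries can be computed in $O(k\log(k+1)+\log j)$ time and $O(mr^c)$ work.
\end{lemma}

The exponent in the work bound of Lemma~\ref{lem:fine} does not depend on $k$. This is what saves the factor $\log\lambda$ in Theorem~\ref{th:upper}.

By padding, we may assume that $n$ is a sufficiently large power of two. Let $w_0$ be the smallest power of two that is at least $8d$. By Lemma~\ref{lem:basic}(b), we can compute $(1/(2d))$-nets of some constant size $s$. Fix an integer $c_1\ge c+2$ with $2^{c_1}\ge Ksw_0$, and let
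\[
 k=\lfloor\sqrt\lambda\rfloor,\qquad
 \beta=\left\lfloor\frac{\log n}{8cd}\right\rfloor,\qquad
 m_0=n,\qquad
 \rho_0=\min\left\{\beta,\ c_1+\left\lfloor\frac{\log(2+p/n)}{c+2}\right\rfloor\right\}.
\]
For $i\ge0$, let $r_i=2^{\rho_i}$. Let $k_i=k$ if $k<\rho_i\le\beta/k$, and $k_i=1$ otherwise. Then set
\[
 m_{i+1}=\frac{m_i}{r_i^{k_i}},\qquad
 \rho_{i+1}=\min\left\{\beta,\ \rho_i+\left\lfloor\frac{k_i\rho_i}{c+2}\right\rfloor\right\}.
\]
Let $L$ be the first index with $m_L<1$. For $0\le i<L$, \emph{layer} $i$ is an array $P_i$ of length $m_i$.

The algorithm performs $I$ iterations, where $I$ is the smallest power of two that is at least $w_0L$. To keep the work linear, the large layers are inspected only rarely. Layer $i$ divides the iterations into $w_i=\min\{I,2^iw_0\}$ consecutive \emph{periods} of length $\tau_i=I/w_i$, and it is active only at the beginning and the end of a period (see Algorithm~\ref{alg:layered}). Its array is divided into $w_{i-1}$ equal segments if $i\ge1$. Since $\tau_i$ divides $\tau_{i-1}$, the array $P_i$ does not change within a period of layer~$i$.

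\begin{algorithm}[th]
\begin{algorithmic}[1]
\State $P_0:=H$, and all other layers are empty
\For{$t:=1$ \textbf{to} $I$}
 \ForAll{layers $i$ that begin a period, in parallel}
  \State $N_i:=$ an $r_i^{-(k_i+1)}$-net of $P_i$
 \EndFor
 \State $G_t:=$ an optimal basis of $N_0\cup\dots\cup N_{L-1}$
 \ForAll{layers $i$ that end a period, in parallel}
  \State $X_i:=$ a $(1/(2d))$-net of the vectors $x_{G_u}$ with $t-\tau_i<u\le t$
  \State $V_i:=$ the entries of $P_i$ that violate some vector in $X_i$
 \EndFor
 \State copy each of these sets $V_i$ into an unused segment of $P_{i+1}$
\EndFor
\State \Return an optimal basis of $G_1\cup\dots\cup G_I$
\end{algorithmic}
\caption{Layered Clarkson Algorithm.}
\label{alg:layered}
\end{algorithm}

We first collect the properties of the parameters.

\begin{lemma}\label{lem:param}
We have $L,I=O(\lambda/\log\lambda)$. Moreover, $m_ir_i^{c+2}=O(n+p)$ and $r_i\ge Ksw_i$ for all $i<L$.
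\end{lemma}
\begin{proof}
The definition of $\rho_0$ gives $(\log n)/\rho_0=O(2^\lambda)$. Since $\rho_i\ge c+2$,
\[
 \rho_{i+1}\ge\min\{\beta,\ (1+k_i/(2c+4))\rho_i\}.
\]
Hence $O(\lambda/\log\lambda)$ layers satisfy $k<\rho_i\le\beta/k$, and $O(\log\lambda)$ layers satisfy $\rho_i\le k$ or $\beta/k<\rho_i<\beta$. Once $\rho_i=\beta$, each layer divides the length by $n^{\Omega(1)}$, so only $O(1)$ layers remain.

Next, $r_{i+1}^{c+2}\le r_i^{c+2+k_i}$, so $m_ir_i^{c+2}$ is nonincreasing. It starts at $nr_0^{c+2}=O(n+p)$. Finally, $\rho_i\ge\min\{\beta,c_1+i\}$, where $2^{c_1+i}\ge Ks2^iw_0$ and, for large $n$, $2^\beta\ge KsI$.
\end{proof}

Next we show that no layer overflows.

\begin{lemma}\label{lem:fit}
The numbers that Lemma~\ref{lem:basic}(a) assigns to the entries of $V_i$ are smaller than $m_{i+1}/w_i$. So $V_i$ fits into a segment of $P_{i+1}$, and $V_i$ is empty if $m_{i+1}/w_i<1$. In particular, $V_{L-1}$ is always empty.
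\end{lemma}
\begin{proof}
No entry of $N_i$ violates any of the bases computed in the current period. Each of the at most $s$ vectors in $X_i$ is therefore violated by at most $m_i/r_i^{k_i+1}=m_{i+1}/r_i$ entries of $P_i$. By Lemma~\ref{lem:param}, $K|V_i|\le Ksm_{i+1}/r_i\le m_{i+1}/w_i$.
\end{proof}

\begin{lemma}\label{lem:correct}
There is a $t\le I$ with $f(G_t)=f(H)$.
\end{lemma}
\begin{proof}
Fix any $h\in H$, and consider the highest layer containing a copy of $h$. The iterations in which this is layer $i$ form a sequence of complete periods of layer $i$. At the end of each of these periods, except possibly the last, $h$ is not copied and thus violates no vector of $X_i$. By the net property of $X_i$, it violates at most $\tau_i/(2d)$ of the bases of that period. Summing over all layers, the number of iterations $t$ in which $h$ violates $G_t$ is at most
\[
 \frac{I}{2d}+\sum_{i<L}\tau_i\ \le\ \frac{I}{2d}+L+\frac{2I}{w_0}\ \le\ \frac{7I}{8d}.
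\]
An optimal basis $B$ of $H$ has at most $d$ elements, so some $G_t$ is violated by none of them. By~\eqref{eq:local}, $f(G_t)=f(G_t\cup B)=f(H)$.
\end{proof}

Thus the output is correct, and it remains to bound the time. Lemma~\ref{lem:fine} applies to layer $i$ because $\rho_i\ge k_i+1$. Since $k_i\rho_i\le\beta$, the nets have at most $Ln^{1/(8d)}$ entries in total. To find $G_t$, we try all sets of at most $d$ of these entries and take a smallest one that no entry violates. By~\eqref{eq:local}, this is an optimal basis. It is found in constant time with $O(\sqrt n)$ work, as is the final output. All other operations of an iteration take $O(k\log(k+1)+\lambda)=O(\lambda)$ time. With enough processors, the total time is therefore $O(I\lambda)=O(\lambda^2/\log\lambda)$.

By Lemma~\ref{lem:param}, the work spent on $P_i$ during the entire execution is
\[
 O(w_im_ir_i^c)=O((n+p)/r_i).
\]
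The remaining work is $o(n)$. All array lengths and the schedule depend only on $n$ and $p$, so processors can be allocated statically. If $p\ge\sqrt n$, give layer $i$ a share of $\Theta(p/(i+1)^2)$ processors. This adds
\[
 O\Big((1+n/p)\sum_{i<L}(i+1)^2/r_i\Big)=O(1+n/p)
\]
to the time. If $p<\sqrt n$, simulate the version for $\lceil\sqrt n\rceil$ processors. Theorem~\ref{th:upper} follows once the two subroutines are in place.

\subsection{Numbering entries and computing nets}\label{sec:basic}

We use the following result; see also~\cite[Proposition 2.6]{KSS23}.

\begin{theorem}[{\cite[Theorem 4.2]{GZ95}}]\label{th:gz}
Given $g$ nonnegative integers $x_1,\dots,x_g$ of $O(\log g)$ bits, a \textsc{Common} CRCW PRAM can compute in constant time and $g^{O(1)}$ work integers $0=y_0,y_1,\dots,y_g$ with $y_i-y_{i-1}\ge x_i$ for all $i$ and $y_g\le(1+1/\log g)\sum_ix_i$.
\end{theorem}

Larger integers can first be rounded up to multiples of $\lceil\max_ix_i/g^2\rceil$, which costs another factor of at most $1+1/g$.

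We also need to enumerate halfspaces. Let $S$ be a list of vectors and let $E$ be the standard basis of $\R^D$. For any $D-1$ linearly independent vectors of $S\cup E$, put a nonzero vector orthogonal to them, and its negative, into a list $Y(S)$. Let $Z(S)$ list all sums of at most $D$ vectors of $Y(S)$. Both lists can be computed in constant time with polynomial work.

\begin{lemma}\label{lem:rays}
Every $x\in\R^D$ is a combination, with positive coefficients, of at most $D$ vectors $y\in Y(S)$ such that, for every $v\in S$, the product $\ip vy$ is zero or has the sign of $\ip vx$. In particular, some $z\in Z(S)$ has the same signs on $S$ as $x$.
\end{lemma}
\begin{proof}
Consider the cone of all $y$ that satisfy the sign condition for every $v\in S\cup E$. It is polyhedral, contains $x$, and contains no line because of $E$. So it is generated by its extreme rays, each of which is orthogonal to $D-1$ independent vectors of $S\cup E$. Carath\'eodory's theorem gives the first claim. Replacing all coefficients by $1$ gives the second.
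\end{proof}

For an array $S$, let $\mu_S(x)$ denote the fraction of its entries that violate $x$.

\begin{lemma}\label{lem:sample}
Let $S$ be an array whose length $g$ is a sufficiently large power of two. In constant time and $g^{O(1)}$ work one can select an array $S'$ of $g'=2^{\lfloor(\log g)/2\rfloor}$ entries of $S$ such that, for all $x$,
\[
 \mu_S(x)\le(1+1/\log g)^2\,\big(\mu_{S'}(x)+2g^{-1/8}\big).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rays}, it suffices to consider $x\in Z(S)$. Find a prime between $g^2$ and $2g^2$ by exhaustive search, and let $\psi$ be a random polynomial of degree less than $t$ modulo this prime, where $t$ is an even constant. Select the positions $\psi(1),\dots,\psi(g')$, reduced modulo $g$. They are $t$-wise independent, and each is within statistical distance $1/g$ of uniform. The number of selected violators of $x$ has $t$-th central moment $O(g'^{\,t/2})$. By Markov's inequality, $\mu_{S'}(x)<\mu_S(x)-2g^{-1/8}$ has probability $O(g^{-t/8})$. If $t$ is large enough, some $\psi$ avoids this event for all $x\in Z(S)$.

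Try all $\psi$ in parallel. Theorem~\ref{th:gz} gives estimates $\tilde\mu$ with $\mu\le\tilde\mu\le(1+1/\log g)\mu$. Accept $\psi$ if $\tilde\mu_S(x)\le(1+1/\log g)(\tilde\mu_{S'}(x)+2g^{-1/8})$ for all $x\in Z(S)$. The polynomial found above is accepted, and every accepted polynomial satisfies the claim. Take the first one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Both tasks proceed in rounds. Round $i$ cuts the current array, of length $n_i$, into groups of size $g_i$. For (a), each group is replaced by the approximate sum of its entries, starting from the indicator bits of the marks. For (b), it is replaced by the sample of Lemma~\ref{lem:sample}. In either case $n_{i+1}\le n_i/\sqrt{g_i}$, and the round takes constant time and $O(n_ig_i^C)$ work for a constant $C$.

Let $g_0=r^{c'}$ for a large integer constant $c'$, and let
\[
 \log g_{i+1}=\log g_i+\lfloor(\log g_i)/(2C+2)\rfloor.
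\]
Then $n_ig_i^{C+1}$ is nonincreasing, so the total work is $O(mg_0^{C+1})$. After $O(\log j)$ rounds, $n_i<g_i$. For (a), we then pad the array to length $g_i$ and perform one last round. For (b), we repeatedly treat the entire array as one group until its length is at most $g_0$. This takes another $O(\log j)$ rounds and respects the work bound. The group sizes $g$ used in all rounds satisfy $\sum1/\log g=O(1)$ and $\sum g^{-1/8}=O(g_0^{-1/8})$.

In (a), the final sum is thus at most $Ke$ for a constant $K$. Going through the rounds backwards, the approximate prefix sums divide the interval of each group into disjoint intervals for its members. This yields the numbering.

In (b), the inequality of Lemma~\ref{lem:sample} can be averaged over the groups of a round and then chained over the rounds. If no entry of the final array violates $x$, the fraction of violators in the input is therefore $O(g_0^{-1/8})$. This is at most $1/r$ if $c'$ is large enough.
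\end{proof}

\subsection{Computing nets of higher accuracy}\label{sec:fine}

We first describe how to \emph{split} an array $V$ of length $b$. Let $r'$ be the smallest power of two that is at least $2(KD+1)r$. Compute a $(1/r')$-net $N$ of $V$ by Lemma~\ref{lem:basic}(b), and let $Y=Y(N)$ and $Z=Z(Y)$. We pad these lists so that their lengths depend only on $r$. Let $q=r^{O(1)}$ be the smallest power of two that is at least $r'|Z|$, and assume that $q$ divides $b$.

Label each nonempty entry $v$ by the first $z\in Z$ that has the same signs on $Y$ as $v$. Such a $z$ exists by Lemma~\ref{lem:rays}. Number the entries of each label separately by Lemma~\ref{lem:basic}(a). An entry with label $z$ and number $u$ goes to position $u\bmod(b/q)$ of the \emph{child} $(z,\lfloor uq/b\rfloor)$, which is an array of length $b/q$.

A label with $e$ entries creates at most $1+Keq/b$ nonempty children, so there are at most $(K+1)q$ of these in total. By numbering them as well, we store them in $K(K+1)q$ arrays of length $b/q$. The split takes $br^{O(1)}$ work.

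\begin{lemma}\label{lem:split}
If no entry of $N$ violates $x$, then at most $q/(2r)$ children contain a violator of $x$.
\end{lemma}
\begin{proof}
Write $x$ as a positive combination of at most $D$ vectors $y\in Y$ as in Lemma~\ref{lem:rays}. No entry of $N$ violates such a $y$, so each of them has at most $b/r'$ violators in $V$. A violator of $x$ violates one of these vectors $y$, and so does every entry with the same label. Hence the labels that occur among the violators of $x$ have at most $Db/r'$ entries altogether. They create at most $|Z|+KDq/r'\le(1+KD)q/r'\le q/(2r)$ children.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fine}]
Let $\ell=k+1$. Cut the input into blocks of a length $b\ge q^\ell$ to be chosen below, and split every block recursively to depth $\ell$. The \emph{summary} of a block is the union of all nets used in its splits. We pad it to a power of two $s'=r^{O(\ell)}$ that does not depend on $b$. If no entry of the summary violates $x$, then by Lemma~\ref{lem:split} at most $(q/(2r))^\ell$ leaves contain violators. Each leaf has length $b/q^\ell$, so the summary is a $(2r)^{-\ell}$-net of its block.

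Let $r_*=2s'r^\ell$, and choose $b=\max\{q^\ell,s'r_*^{c_0}\}=r^{O(k)}$. If $m<b$, return the input itself. Otherwise, concatenate the summaries and return a $(1/r_*)$-net of the resulting array. It has $r^{O(k)}$ entries, and by Lemma~\ref{lem:basic}(b) it takes $O(\log j)$ time and $O((m/b)s'r_*^{c_0})=O(m)$ work.

Suppose that no returned entry violates $x$. Then at most $(m/b)s'/r_*=(m/b)/(2r^\ell)$ summaries contain a violator. Their blocks have at most $m/(2r^\ell)$ entries, and all other blocks together contain at most $m/(2r)^\ell$ violators. So the output is an $r^{-\ell}$-net.

Each of the $\ell$ rounds of splitting works on arrays of length $r^{O(k)}$ and takes $O(\log(k+1))$ time. The total array length grows by the constant factor $K(K+1)$ per round. Since $2^\ell\le r$, the work for all splits is $mr^{O(1)}$.
\end{proof}

\section{Lower Bound for Linear Programs in the Plane}\label{sec:lower}

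The bound $\Omega(n/p)$ holds because all constraints must be read. For the second term we may assume that $p\ge2n$, since raising $p$ to $2n$ changes $\lambda$ by at most $1$. We may also assume that $\lambda$ exceeds a large constant. Let
\[
 k=\lfloor\lambda/20\rfloor,\qquad
 m=\left\lfloor\frac{\lambda}{4\log(22k)}\right\rfloor,\qquad
 \Delta=2^{km}.
\]
We represent real numbers as fractions, so that there are no divisions. At the cost of a constant factor, each step of a processor then has three parts. It reads one cell. It computes a sum, difference or product of two real numbers that it holds (or constants) and learns the sign of the result. Finally, it may write to one cell. We show that $km=\Omega(\lambda^2/\log\lambda)$ such steps do not suffice.

Our programs minimize $x+y$. They have fixed, almost horizontal constraints called \emph{floors}, which form a convex chain, and almost vertical constraints called \emph{walls}. The optimum is the rightmost point at which a wall crosses the chain. To decide between walls that cross it close to one another, the algorithm needs to know the chain at that location.

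The adversary proceeds in $m$ phases of $k$ steps. In each phase it first hides the location of the relevant walls. It then divides these walls into clusters in such a way that many walls never meet another wall of their own cluster. Any one of the clusters can be made the decisive one by a translation that the algorithm cannot detect.

We use $N_1=\lfloor n/2\rfloor$ walls and the parameters
\[
 a_1=50\Delta\lceil p/N_1\rceil,\qquad a_{i+1}=a_i^{22k},\qquad
 \Lambda=a_{m+1},\qquad M=\Lambda^{30^k}.
\]
Both $30^k$ and $(22k)^m$ are at most $2^{\lambda/4}$, and $\log a_1=O(\lambda^2\log(2+p/n))$. Hence $(k+1)(m+1)\log M=O(\lambda^42^{\lambda/2}\log(2+p/n))$. As $\log n=(2^\lambda-4)\log(2+p/n)$, it follows for large $\lambda$ that
\begin{equation}\label{eq:size}
 \Lambda\le M^{(k+1)(m+1)}\le\sqrt n.
\end{equation}

\subsection{The hard instances}

We work over the ordered field $\F=\R(\eps)$ of rational functions, where $\eps$ is positive and smaller than every positive real number. An element is \emph{finite} if its absolute value is below some real number, and \emph{infinitesimal} if its absolute value is below every positive real number. For $\delta>0$, we write $x\preceq\delta$ if $x/\delta$ is finite and $x\prec\delta$ if $x/\delta$ is infinitesimal.

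Any finitely many elements of $\F$ keep their signs when $\eps$ is replaced by a sufficiently small positive real number. Our argument ends with just two inputs over $\F$, so it also yields two real inputs.

For a nonzero polynomial $G$ over $\F$, multiply $G$ by a power of $\eps$ such that all coefficients are finite and not all are infinitesimal. Setting $\eps=0$ then gives a nonzero real polynomial $\overline G$. For a real point $z$, we have:
\begin{equation}\label{eq:residue}
 \text{if $\overline G(z)\ne0$, then $G$ has the sign of $\overline G(z)$ at all points infinitesimally close to $z$.}
\end{equation}

Let $\eps_1=\eps$, $\eps_{i+1}=\eps_i^5$ and $\gamma(\xi)=\xi^{\Delta+1}$. Consider the tree of depth $m+1$ in which each inner node $\nu$ has the children $\nu j$ for $1\le j\le M^{k+1}$. Each node gets a point $q_\nu\in\F^2$ and an infinitesimal slope $\sigma_\nu$, both zero at the root. For a node $\nu$ of depth $i-1$, we define \emph{local coordinates} $(\xi,\zeta)$ by
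\[
 \phi_\nu(\xi,\zeta)=q_\nu+(\eps_i\xi,\ \sigma_\nu\eps_i\xi+\eps_i^2\zeta),
\]
and we set
\[
 q_{\nu j}=\phi_\nu(j,\gamma(j)),\qquad \sigma_{\nu j}=\sigma_\nu+\eps_i\gamma'(j).
\]
The floor of a leaf $\mu$ requires $(x,y)$ to lie on or above the line of slope $\sigma_\mu$ through $q_\mu$. By~\eqref{eq:size} there are at most $\sqrt n$ floors. We repeat some of them to fill $n-N_1$ input positions.

\begin{lemma}\label{lem:convex}
The point of every leaf satisfies all floors.
\end{lemma}
\begin{proof}
Let $\mu$ and $\mu'$ be leaves below distinct children $\nu j$ and $\nu j'$. In the local coordinates of $\nu$, and up to infinitesimal errors, the floor of $\mu$ is bounded by the tangent to $\gamma$ at $j$, and $q_{\mu'}$ is $(j',\gamma(j'))$. By strict convexity, $\gamma(j')-\gamma(j)-\gamma'(j)(j'-j)$ is a positive real number.
\end{proof}

A wall $h=(u,b)$ is the constraint $x\ge uy+b$, where the \emph{tilt} $u$ is infinitesimal. Let $\slack_h(x,y)=x-uy-b$. For a node $\nu$ of depth $i-1$,
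\begin{equation}\label{eq:slack}
 \slack_h(q_{\nu j})-\slack_h(q_\nu)-j\eps_i\prec\eps_i.
\end{equation}
In particular, a wall that is satisfied by $q_\nu$ is satisfied by the points of all descendants of $\nu$.

\subsection{The adversary}

The $N_1$ input positions that hold walls are called \emph{keys}. Each real number in the machine is the value of a polynomial over $\F$ in the variables $u_\kappa,b_\kappa$ of the keys $\kappa$. During the first $km$ steps, these polynomials have degree at most $\Delta$. A polynomial \emph{involves} $\kappa$ if $u_\kappa$ or $b_\kappa$ occurs in it.

By the \emph{content} of a cell we mean its integer or its polynomial, not the value of that polynomial. The \emph{state} of a processor is the sequence of contents and signs that it has seen, and it determines the processor's next action. The \emph{run} consists of all states and contents. It is determined by the outcomes of the sign tests.

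The adversary permanently \emph{fixes} some keys to specific walls, and the other keys are \emph{live}. Invariant $(I_i)$ says that at least $p/a_i$ keys are live, and that there are a node $\nu$ of depth $i-1$ and an infinitesimal $u^*$ such that the following holds for
\[
 \mathcal W=\{h=(u,b)\mid u^*\le u\le u^*+\eps_i,\ \slack_h(q_\nu)\preceq\eps_i\}.
\]
\begin{enumerate}
\item The point $q_\nu$ satisfies the walls of all fixed keys.
\item All assignments of walls in $\mathcal W$ to the live keys give the same run in the first $(i-1)k$ steps.
\item Every polynomial in this run involves at most one live key.
\end{enumerate}
Invariant $(I_1)$ holds with all keys live, $\nu$ the root and $u^*=0$. The next three subsections prove the following lemma.

\begin{lemma}\label{lem:phase}
If $(I_i)$ holds and $i\le m$, then further keys can be fixed so that $(I_{i+1})$ holds.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
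Suppose that the algorithm always stops within $km$ steps. By $(I_{m+1})$ and~\eqref{eq:size}, at least $p/\Lambda\ge\sqrt n$ keys are live at the end. The output occupies $O(1)$ cells, so some live key $\kappa$ is not involved in it.

Give all live keys the tilt $u^*$, and let all of their walls except that of $\kappa$ pass through $q_{\nu2}$. In a first input, let the wall of $\kappa$ pass through $q_{\nu1}$. In a second input, let it pass through $q_{\nu3}$. All these walls are in $\mathcal W$, so both inputs produce the same output.

By Lemma~\ref{lem:convex} and~\eqref{eq:slack}, the point $q_{\nu2}$ is feasible for the first input and $q_{\nu3}$ is feasible for the second. In each case a floor and a wall are tight, and $(1,1)$ is a positive combination of their normals $(-\sigma,1)$ and $(1,-u^*)$. So these points are the unique optima, and their objective values differ. Moreover, $\kappa$ belongs to no optimal basis of the first input and to every optimal basis of the second. Replacing $\eps$ by a sufficiently small real number preserves these facts and both computations, which is a contradiction.
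\end{proof}

For the proof of Lemma~\ref{lem:phase}, let $N$ be the number of live keys at the beginning of phase $i$, and let
\[
 a=a_i,\qquad S=a^{21^k},\qquad R=a^{20k}.
\]
We will use that $p\le aN$ and $a\ge50\Delta\ge50\cdot2^k$. By item~3 of the invariant, every polynomial computed in the phase involves at most $2^k$ live keys.

\subsection{Hiding the location}

A wall $h\in\mathcal W$ has \emph{location} $j$ if $\slack_h(q_{\nu j})\prec\eps_i$. By~\eqref{eq:slack}, such a wall is satisfied by $q_{\nu j'}$ for every $j'>j$. For an interval $J$ of child indices, let $\mathcal W(J)$ be the set of walls with a location in $J$.

A \emph{restriction} consists of an interval $J$ and walls for some of the live keys, which thereby become fixed. We require these walls to have locations smaller than $\min J$. The \emph{inputs} of the restriction are all assignments of walls in $\mathcal W(J)$ to the remaining live keys. The restriction is \emph{$s$-simple} at a given time if, over its inputs, each state and each content takes at most $s$ values and is a function of the walls of at most $s$ live keys.

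As in~\cite{Cha96}, we deal with a cell that has many potential writers by forcing the one of highest priority to write. The difficulty is that the walls needed for this may cut off the optimum. We then have to move the live keys further to the right, where new writers may appear. The next proof shows that this process settles down before many keys are lost.

\begin{lemma}\label{lem:restrict}
Consider a restriction with interval $J$ that is $s$-simple before some step of the phase, where $a\le s\le S^{1/21}$ and $M$ divides $|J|$. By fixing at most $N/(4k)$ keys to walls in $\mathcal W(J)$ and passing to a subinterval of length $|J|/M$, we obtain a restriction that is $s^{21}$-simple after the step.
\end{lemma}
\begin{proof}
After reading, a processor has at most $s^2$ possible states, which depend on at most $s+s^2$ keys. Each of them determines a polynomial involving at most $2^k\le s$ live keys. Let $g=s^4$. After the sign test, each processor $\pi$ thus has at most $g$ possible states, and its state is a function of a set $D_\pi$ of at most $g$ keys.

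A \emph{request} is a pair of a processor and one of these states in which it writes. It determines the target cell and the content written, and there are at most $pg$ requests. Let $\theta=g^4$, so that $\theta\le S<M$. Cut $J$ into equal intervals $J_1<\dots<J_M$, and go through stages $l=1,2,\dots$. In stage $l$, given the keys fixed so far, a request of $\pi$ is
\begin{itemize}
\item \emph{possible} if some assignment of walls in $\mathcal W(J_l)$ to the live keys produces it,
\item \emph{certain} if it is possible and all keys in $D_\pi$ are fixed, and
\item \emph{open} if it is possible but not certain, and no certain request for the same cell has higher priority.
\end{itemize}
A certain request remains certain forever. Call a cell \emph{crowded} if it has more than $\theta$ open requests at the beginning of the stage, and let $Q_l$ be the set of open requests of crowded cells.

If $l\ge2$ and $|Q_l|\le2pg^2/\theta$, we stop. Otherwise, we treat the crowded cells one after another. For each of them, we take its request of highest priority in $Q_l$ that is still possible, if there is one. We make this request certain by fixing the live keys of its set $D_\pi$ to suitable walls in $\mathcal W(J_l)$.

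Consider a request of $\pi$ in $Q_l$, for a stage in which we do not stop. Either a key of $D_\pi$ gets fixed in this stage, which can happen in at most $g$ stages, or the request stays possible throughout the stage. In the latter case a request of higher priority for the same cell becomes certain, so our request is never open again. Each request thus lies in at most $g+1$ of the sets $Q_l$, and
\[
 \sum_l|Q_l|\le(g+1)pg\le2pg^2.
\]
Since $M-1\ge\theta$, we stop in some stage $l\le M$. Before that, we treat a crowded cell at most $2pg^2/\theta$ times.

When we stop, we fix the live keys of $D_\pi$, for every request in $Q_l$, to a wall in $\mathcal W(J_1)$. The new interval is $J_l$. All fixed walls have locations below $\min J_l$, and the number of keys fixed is at most
\[
 2\cdot g\cdot2pg^2/\theta=4p/g\le4N/a^3\le N/(4k).
\]
The last fixing creates no open requests, and it makes each request in $Q_l$ certain or impossible. So every cell now has at most $\theta$ open requests. Its new content comes from one of them, from its certain request of highest priority, or from its old content. It therefore takes at most $\theta+1+s$ values and depends on at most $\theta g+s$ keys. Both numbers are at most $s^{21}$.
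\end{proof}

By the invariant, the restriction with $J=\{1,\dots,M^{k+1}\}$ and no newly fixed keys is $a$-simple at the beginning of the phase. Apply Lemma~\ref{lem:restrict} to each of the $k$ steps. The set of inputs only shrinks, so we obtain a restriction with $|J|=M$ and at least $3N/4$ live keys that is $S$-simple throughout the phase. A \emph{test} is a polynomial that is computed during the phase on some input of this restriction. There are at most $kpS$ tests.

\subsection{Making translations undetectable}

For a point $Q=(Q_x,Q_y)$ and a \emph{shape} $z=(\alpha,\beta)$, let $h(Q,z)$ be the wall with
\[
 u=u^*+\eps_i\alpha,\qquad b=Q_x-uQ_y+\eps_i^4\beta.
\]
Changing $Q$ translates the wall. We will use one common point $Q$ and $R$ shapes $z_1,\dots,z_R$. We also choose a default wall $h_0$ with location $\min J$.

A \emph{pattern} $\omega$ for a test $F$ assigns a number in $\{0,\dots,R\}$ to each live key involved in $F$. Substitute into $F$ the walls of the fixed keys, the wall $h_0$ for keys with number $0$, and the wall $h(\phi_\nu(\xi,\zeta),z_v)$ for keys with number $v\ge1$. This gives a polynomial $G_{F,\omega}(\xi,\zeta,z_1,\dots,z_R)$ of degree at most $\Delta$ in $(\xi,\zeta)$. Call $j$ \emph{bad} for $F$ if there is a pattern $\omega$ such that $G_{F,\omega}\ne0$ but $\overline{G_{F,\omega}}(j,\gamma(j),z_1,\dots,z_R)$ is the zero polynomial in the shapes.

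\begin{lemma}\label{lem:location}
There is a $j\in J$ with $j>\min J$ such that the tests for which $j$ is bad involve at most $N/4$ live keys in total.
\end{lemma}
\begin{proof}
View $\overline{G_{F,\omega}}$ as a polynomial in the shapes. One of its coefficients is a nonzero polynomial in $(\xi,\zeta)$ of degree at most $\Delta$. The substitution $\zeta=\xi^{\Delta+1}$ maps distinct monomials of this polynomial to distinct powers of $\xi$, so the result has at most $\Delta(\Delta+1)\le2\Delta^2$ roots. Each test has at most $(R+1)^{2^k}$ patterns. By averaging over the $M-1$ candidates, there is a $j$ for which the number of keys in question is at most
\[
 \frac{2^k\cdot kpS\cdot(R+1)^{2^k}\cdot2\Delta^2}{M-1}.
\]
This is at most $N/4$, since $p\le aN$ and
\[
 (8k2^k\Delta^2)\cdot a\cdot S\cdot(R+1)^{2^k}<\Lambda\cdot\Lambda\cdot\Lambda^{21^k}\cdot\Lambda^{2^k}\le M.\qedhere
\]
\end{proof}

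Choose this $j$, let $q=q_{\nu j}$, and fix the keys from Lemma~\ref{lem:location} to $h_0$. A set $A$ of $N'\ge N/2$ keys stays live, and $j$ is not bad for any test that involves a key of $A$.

Next we choose real shapes $z_v=(\alpha_v,\beta_v)$ with $0<\alpha_v<1$ and
\begin{equation}\label{eq:shapes}
 (\alpha_w-\alpha_v)\alpha_w+\beta_w-\beta_v>0\qquad\text{for all }v\ne w.
\end{equation}
These conditions define an open subset of $\R^{2R}$. It is nonempty, because for $\beta_v=-\alpha_v^2/2$ the left-hand side equals $(\alpha_w-\alpha_v)^2/2$. Finitely many nonzero polynomials cannot cover an open set with their zeros. So we may require in addition that
\begin{equation}\label{eq:generic}
 \overline{G_{F,\omega}}(j,\gamma(j),z_1,\dots,z_R)\ne0
\end{equation}
whenever $F$ involves a key of $A$ and $G_{F,\omega}\ne0$.

For $1\le w\le R$, let $u_w=u^*+\eps_i\alpha_w$ and
\[
 Q^w=q-(u_w\eps_i^3\alpha_w+\eps_i^4\beta_w,\ \eps_i^3\alpha_w).
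\]
The local coordinates of $Q^w$ are infinitesimally close to $(j,\gamma(j))$. For any shape $z=(\alpha,\beta)$, a direct calculation gives
\begin{equation}\label{eq:cluster}
 \slack_{h(Q^w,z)}(q)=\eps_i^4\big((\alpha_w-\alpha)\alpha_w+\beta_w-\beta\big).
\end{equation}
For a coloring $\chi:A\to\{1,\dots,R\}$, let $X(\chi,w)$ be the input in which each $\kappa\in A$ holds the wall $h(Q^w,z_{\chi(\kappa)})$. By~\eqref{eq:shapes} and~\eqref{eq:cluster}, the walls of color $w$ pass through $q$, and the walls of all other colors are strictly satisfied by $q$. All of them have location $j$, so $X(\chi,w)$ is an input of the restriction.

\begin{lemma}\label{lem:translate}
Up to the end of the phase, the run on $X(\chi,w)$ does not depend on $w$.
\end{lemma}
\begin{proof}
The runs agree before the phase by the invariant. So it suffices to show that the sign of every test $F$ is independent of $w$. This is clear if $F$ involves no key of $A$. Otherwise, let $\omega$ be the pattern that follows $\chi$ on $A$ and is $0$ on the keys just fixed to $h_0$. The value of $F$ is the value of $G_{F,\omega}$ at a point infinitesimally close to $(j,\gamma(j),z_1,\dots,z_R)$. Either $G_{F,\omega}=0$, or the sign is determined by~\eqref{eq:residue} and~\eqref{eq:generic}.
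\end{proof}

\subsection{Selecting a cluster}

We can now speak of the run of a coloring $\chi$. A key of $A$ is \emph{isolated} under $\chi$ if no polynomial of this run involves it together with another key of $A$ of the same color. We find many isolated keys by counting runs, using the following form of Warren's bound~\cite{War68}.

\begin{theorem}[{\cite[Theorem 6.2.1]{Mat02}}]\label{th:signs}
For $p\ge v\ge2$, any $p$ real polynomials of degree at most $\Delta$ in $v$ variables realize at most $(50\Delta p/v)^v$ sign vectors in $\{-,0,+\}^p$.
\end{theorem}

The bound also holds over $\F$: pick one point for each sign vector and substitute a small real number for $\eps$.

\begin{lemma}\label{lem:isolated}
There is a coloring under which more than $N'/2$ keys are isolated.
\end{lemma}
\begin{proof}
Given the run so far, the next step is determined by the signs of $p$ polynomials in the $2N'$ variables of $A$. Since $p/(2N')\le a$, Theorem~\ref{th:signs} allows at most $(50\Delta a)^{2N'}\le a^{4N'}$ outcomes. Hence all colorings together produce at most $a^{4kN'}$ runs.

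For each of these runs, form the graph on $A$ that joins two keys if some polynomial of the run involves both. Only the current phase contributes, so there are at most $E=kp4^k$ edges. Suppose that at least $N'/2$ keys are not isolated under $\chi$. Then the graph of its run contains a forest with $t=\lceil N'/4\rceil$ edges, each of which joins two keys of equal color.

Choose $\chi$ uniformly at random. A fixed forest with $t$ edges has this property with probability $R^{-t}$. The number of such forests in one graph is at most
\[
 \binom Et\le(eE/t)^t\le(8ek4^ka)^t<a^{4t}.
\]
A union bound over all runs and forests shows that the failure probability is less than
\[
 a^{4kN'}\cdot a^{4t}\cdot R^{-t}\le a^{(16k+4-20k)t}\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Take the coloring $\chi$ of Lemma~\ref{lem:isolated} and a color $w$ with the largest number of isolated keys. The isolated keys of color $w$ stay live. Their number is at least $N/(4R)\ge p/(4aR)\ge p/a_{i+1}$. All other keys of $A$ are fixed to their walls in $X(\chi,w)$. The new node is $\nu j$, and the new value of $u^*$ is $u_w$, so the new set of walls is
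\[
 \mathcal W^+=\{h=(u,b)\mid u_w\le u\le u_w+\eps_{i+1},\ \slack_h(q)\preceq\eps_{i+1}\}.
\]

For item~1, walls fixed in earlier phases are satisfied by $q$ because of~\eqref{eq:slack}. The walls fixed in Lemma~\ref{lem:restrict}, and the wall $h_0$, have locations smaller than $j$. The remaining fixed walls are satisfied by~\eqref{eq:shapes} and~\eqref{eq:cluster}.

For item~2, assign arbitrary walls of $\mathcal W^+$ to the live keys. Since $\alpha_w<1$, we have $\mathcal W^+\subseteq\mathcal W$, so the run agrees with that on $X(\chi,w)$ before the phase. By~\eqref{eq:cluster} and $\eps_{i+1}=\eps_i^5$, each wall of $\mathcal W^+$ has the form $h(Q^w,z')$ with $z'$ infinitesimally close to $z_w$.

Consider a test $F$ in the run on $X(\chi,w)$. If it involves no live key, its value is unchanged. Otherwise, it involves one isolated key of color $w$ and thus no other key of that color. Its new value is then obtained by evaluating the same polynomial $G_{F,\omega}$ with $z_w$ replaced by the shape $z'$ of that key. Either $G_{F,\omega}=0$, or~\eqref{eq:residue} and~\eqref{eq:generic} apply, and in both cases the sign is unchanged. By induction over the steps, the two runs agree throughout the phase.

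Item~3 holds for the earlier phases by $(I_i)$. It holds for the current phase because the live keys are isolated and all have the same color.
\end{proof}

\section{Conclusion}

We determined the deterministic time complexity of linear programming in any fixed dimension $d\ge2$ on the algebraic CRCW PRAM, for every number of processors. The lower bound uses coefficients of very high precision, and it relies on the fact that information has to travel through memory cells. It therefore leaves open whether $O(\log\log n)$ time is possible with a rounding instruction, or in a parallel decision tree model in which only sign tests are charged. It would also be interesting to know whether the upper bound extends to LP-type problems that have no linearization.

\end{document}
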